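# Approximate Bregman near neighbors for matrices: The price of asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectral Bregman divergences*, such as the LogDet and von Neumann divergences, compare two symmetric matrices through a scalar divergence on their eigenvalues. They are decomposable when the matrices commute. We ask what it costs, in near neighbor search, to let the eigenvectors vary. We show that the answer depends on the order $d$ of the matrices and on the *asymmetry* $K$ of the scalar divergence.

For $d=2$ every spectral divergence admits near-linear space and polylogarithmic query time, with no restriction on the domain. For fixed $d\ge3$ we answer $(1+\varepsilon)$-approximate nearest neighbor and range reporting queries in near-linear space and time $\tilde O(K^{(d-1)(d-2)/4})$, plus the output size. We also prove, for *every* divergence, that approximate reporting on a pointer machine with near-linear space needs time $K^{\rho_d}$ up to logarithmic factors, where $\rho_d=\frac12\lfloor (d-1)^2/4\rfloor$. The two exponents agree for $d=3$.

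For the LogDet and von Neumann divergences we match the lower bound for every $d$. On matrices with eigenvalues in $[1,\kappa]$ the query times are $\tilde O(\kappa^{\rho_d})$ and $\tilde O((\log\kappa)^{\rho_d})$ respectively. Earlier guarantees were polynomial in $\kappa$ for both.

## 1 Introduction

Many collections that are searched by similarity consist of small symmetric matrices: covariance descriptors of images, diffusion tensors, and the parameters of Gaussian models. Two standard measures of dissimilarity for such data are the LogDet divergence and the von Neumann divergence. Both are Bregman divergences, and neither is symmetric or obeys the triangle inequality.

Abdullah, Moeller and Venkatasubramanian [2] gave the first provable approximate nearest neighbor (ANN) algorithms for Bregman divergences. Their divergences are *decomposable*, that is, sums over coordinates. Their bounds depend on parameters $\mu$ and $c_0$ that grow with the domain, and they asked whether such a dependence can be avoided.

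The two matrix divergences are listed in their table of examples but are excluded by decomposability. The exclusion looks slight, since on commuting matrices these are just the Itakura–Saito and Kullback–Leibler divergences of the eigenvalues. This suggests a question. *How much harder does the search become when the coordinate system is allowed to rotate from point to point?*

In this paper we answer the question in terms of the asymmetry $K=\sup D_f(a,b)/D_f(b,a)$ of the scalar divergence $D_f$. All our data structures use $\tilde O(n)$ space for $n$ matrices of fixed order $d$.

- For $d=2$, queries take polylogarithmic time for every $f$, even when $K=\infty$ (Theorem 7.4).
- For $d\ge3$, the exponent of $K$ in the time for approximate reporting is at most $(d-1)(d-2)/4$ and at least $\rho_d=\frac12\lfloor(d-1)^2/4\rfloor$, for every $f$ (Theorems 7.3 and 9.2). For $d=3$ both equal $1/2$.
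- For LogDet and von Neumann, with the arguments in either order, the exponent is exactly $\rho_d$ (Theorem 8.3).

It follows that for $d\ge3$, polylogarithmic reporting in near-linear space is possible *if and only if* $D_f$ obeys a relaxed triangle inequality (Corollary 9.3). The upper bounds hold for both reporting and ANN queries. The unconditional lower bound is for reporting on a pointer machine. For a single nearest neighbor we prove only a reduction from Hopcroft's problem.

### 1.1 Overview of Techniques

A symmetric matrix is determined by its eigenvalues and its *flag*, the nested subspaces spanned by its first $1,2,\dots$ eigenvectors. Range trees handle the eigenvalues, so the difficulty lies in the flags.

**The reverse triangle inequality, with a remainder.** The reverse triangle inequality of [2] says that merging two adjacent intervals creates a nonnegative surplus. We use the exact value of this surplus, and show that it is at most $O(K)$ times the lengths of the parts (Section 4).

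**A sheared range tree.** We encode a flag by a unit lower triangular matrix. A Bregman ball then becomes a pair of box constraints, one on a triangular matrix and one on its inverse. We cut this region into translates of a smaller box that is closed under multiplication, up to constants (Section 5). Such translates are not axis-parallel. They can still be searched in a range tree if each node uses coordinates centered at one of its own points (Section 6). The tree depends on neither the radius nor the shape of the box.

**Counting cells.** Each pair of eigenvectors multiplies the number of translates by $O(\sqrt K)$, but at least $d-1$ pairs turn out to cost nothing. For LogDet and von Neumann the remaining costs telescope, which gives the sharp exponent (Section 8).

**Incidences from two eigenvalues.** For the lower bound we use only two eigenvalues that nearly attain $K$. The divergence then detects, with precision $K^{-1/2}$, whether a subspace lies in a hyperplane (Section 9). This is a point-line incidence problem once $d\ge3$.

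## 2 Related Work

Exact Bregman nearest neighbors can be found with Voronoi diagrams [8], whose size is superlinear beyond the plane. Ball trees [9] and kd-trees [18] perform well in experiments but have no sublinear worst-case guarantee. Tree-based search among covariance matrices was studied experimentally in [13].

The strongest guarantee we know that applies to matrices is due to Abdelkader, Arya, da Fonseca and Mount [1]. For a *$\tau$-admissible* divergence on $\mathbb R^m$ they obtain query time $O(\log(n\tau/\varepsilon))$ and space $O(\tau^m n\varepsilon^{-m/2}\log(1/\varepsilon))$. Admissibility forces $\tau^2$ to be at least the condition number of the Hessian. For eigenvalues in $[1,\kappa]$ this means $\tau\ge\kappa$ for LogDet and $\tau\ge\sqrt\kappa$ for von Neumann, even when $d=2$.

Their query time has a better dependence on $n$ and $\varepsilon$ than ours, and they pay for the domain in space. Our space is independent of the domain. Our query time is independent of $\kappa$ for $d=2$, and is polylogarithmic in $\kappa$ for the von Neumann divergence of any fixed order.

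Abdullah and Venkatasubramanian [3] proved lower bounds in terms of asymmetry for decomposable divergences in dimension well above $\log n$. We borrow their device of using only two scalar values. Our lower bound holds in constant dimension. It uses the framework of Chazelle and Rosenberg [12], with a product of the grid configurations of Afshani and Cheng [5]. Squaring an inner product to turn incidence into proximity appears in Erickson's work [16].

Relaxed triangle inequalities have been used for Bregman clustering [4], and their qualitative link to bounded asymmetry is known from the theory of Monge–Ampère sections [17]. We need a version that is linear in $K$. We also use range trees [7], a standard affine normalization [6], and random sampling [14].

## 3 Definitions

Let $I\subseteq\mathbb R$ be an interval and let $f:I\to\mathbb R$ be strictly convex and differentiable. Write $D_f(a,b)=f(a)-f(b)-f'(b)(a-b)$.

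**Definition 3.1 (Spectral divergence).** For real symmetric $d\times d$ matrices with eigenvalues in $I$, let $\phi(X)=\operatorname{tr}f(X)$ and
$$D_\phi(X,Y)=\phi(X)-\phi(Y)-\operatorname{tr}\big(f'(Y)(X-Y)\big).$$

**Definition 3.2 (Asymmetry).** $K=\sup_{a\ne b}D_f(a,b)/D_f(b,a)\in[1,\infty]$.

**Definition 3.3 (Queries).** Let $P$ be a set of $n$ matrices. A *$c$-ANN query* $Y$ asks for $X\in P$ with $D_\phi(X,Y)\le c\min_{X'\in P}D_\phi(X',Y)$. A *$c$-approximate reporting query* $(Y,r)$, with $r>0$, asks for a list that contains every $X\in P$ with $D_\phi(X,Y)\le r$ and none with $D_\phi(X,Y)>cr$. A structure has *overhead* $Q$ if it produces a list of length $t$ in time $Q+O(t)$.

Queries in the first argument are covered by duality: $D_\phi(Y,X)$ is the spectral divergence of $(f'(X),f'(Y))$ generated by the conjugate $f^*$, which has the same asymmetry. LogDet is its own dual, and the dual of von Neumann is the exponential divergence.

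| Name | $f(x)$ | $I$ | $K$ | $K_*$ |
|---|---|---|---|---|
| LogDet | $-\log x$ | $[1,\kappa]$ | $\Theta(\kappa/\log\kappa)$ | $\kappa$ |
| von Neumann | $x\log x-x$ | $[1,\kappa]$ | $\Theta(\log\kappa)$ | $1+\log\kappa$ |
| Exponential | $e^x$ | $[0,\log\kappa]$ | $\Theta(\log\kappa)$ | $1+\log\kappa$ |

*Table 1: The main examples, for $\kappa\ge2$. The parameter $K_*$ is used in Section 8.*

**Conventions and computation model.** The order $d$ is fixed. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$, and never on $f$. The notation $\tilde O$ hides powers of $\log n$. Our structures are pointer-based. Real arithmetic, evaluating $f$ and $f'$, and diagonalizing a $d\times d$ matrix take unit time.

A data matrix $X$ has eigenvalues $\lambda_1\le\dots\le\lambda_d$ and a fixed orthonormal eigenbasis $U=[u_1\cdots u_d]$. A query $Y$ has eigenvalues $\theta_1\le\dots\le\theta_d$ and eigenbasis $V=[v_1\cdots v_d]$. Let $m=d(d+1)/2+1$. For fixed $Y$, the divergence $D_\phi(X,Y)$ is an affine function of the *lifted point* $(X,\phi(X))\in\mathbb R^m$.

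## 4 Properties of Spectral Divergences

We begin with a known formula [15].

**Lemma 4.1.** $D_\phi(X,Y)=\sum_{i,j}\langle u_i,v_j\rangle^2D_f(\lambda_i,\theta_j)\ge\sum_iD_f(\lambda_i,\theta_i)$.

*Proof.* The matrix $(\langle u_i,v_j\rangle^2)$ is doubly stochastic, and $\operatorname{tr}(f'(Y)X)=\sum_{i,j}\langle u_i,v_j\rangle^2\lambda_if'(\theta_j)$. This gives the equality. By Birkhoff's theorem and the rearrangement inequality, the last sum is at most $\sum_i\lambda_if'(\theta_i)$, which gives the inequality. ∎

Expanding the definition shows that for all $a,b,p,q\in I$,
$$D_f(a,q)+D_f(b,p)=D_f(a,p)+D_f(b,q)+(b-a)\big(f'(q)-f'(p)\big).\tag{1}$$
For $a\le b=p\le q$ the last term is nonnegative, and we recover the reverse triangle inequality. We now bound this term from above.

**Lemma 4.2.** $(b-a)(f'(q)-f'(p))\le160K\max\{D_f(a,p),D_f(b,p),D_f(b,q)\}$.

*Proof.* Assume the left side is positive. We may change the variable affinely, add an affine function to $f$, and multiply $f$ by a positive constant. These operations preserve $K$ and scale both sides equally. So assume $a=0$, $b=1$, $f(p)=f'(p)=0$ and $f'(q)=1$. Let $\omega$ be the maximum on the right. We must show $\omega\ge1/(160K)$, so assume $\omega\le1/8$.

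We have $f\ge0$ and $f(0),f(1)\le\omega$. Hence $0\le f\le\omega$ on $[0,1]$, and $|f'(\frac12)|\le2\omega$. Since $D_f(1,q)\le\omega$, the tangent at $q$ gives $f(s)\ge s-1-\omega$ for all $s\in I$.

Choose $z$ with $f'(z)=\frac12$. The tangent at $z$ gives $\omega\ge f(1)\ge f(z)+(1-z)/2$. Combining this with $f(z)\ge0$ and with $f(z)\ge z-1-\omega$, we get $1-2\omega\le z\le1+4\omega$, and then $f(z)\le3\omega$. Therefore
$$D_f(z,\tfrac12)\le3\omega+2\omega(\tfrac12+4\omega)\le5\omega .$$
On the other hand,
$$D_f(z,\tfrac12)+D_f(\tfrac12,z)=(z-\tfrac12)\big(\tfrac12-f'(\tfrac12)\big)\ge(\tfrac12-2\omega)^2\ge\tfrac1{16}.$$
So $\frac1{16}\le5\omega(1+K)\le10K\omega$. ∎

Together with (1), this gives
$$D_f(a,q)\lesssim K\big(D_f(a,p)+D_f(b,p)+D_f(b,q)\big).\tag{2}$$

**Corollary 4.3.** $K<\infty$ if and only if there is a $C$ such that $D_f(a,q)\le C(D_f(a,b)+D_f(b,q))$ for all $a,b,q\in I$.

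*Proof.* One direction is (2) with $p=b$. For the other, normalize a given pair to $a=0$, $q=1$, with $f'(0)=0$ and $f'(1)=1$. Let $\omega=D_f(1,0)=\int_0^1f'$, so that $D_f(0,1)=1-\omega$. Choose $b$ with $f'(b)=1-b$. Then $(1-b)^2\le\omega$, and both $D_f(0,b)$ and $D_f(b,1)$ are at most $1-b$. Thus $1-\omega\le2C\sqrt\omega$, which bounds $(1-\omega)/\omega$. ∎

## 5 Packing and Covering Bounds

Fix a query $(Y,r)$. Call $X$ a *candidate* if $D_f(\lambda_i,\theta_i)\le r$ for all $i$. By Lemma 4.1, every $X$ with $D_\phi(X,Y)\le r$ is a candidate.

### 5.1 Weights and cell sizes

For a candidate $X$, define
$$w_{ij}=1+\frac{D_f(\lambda_i,\theta_j)}r,\qquad x_{il}=\lambda_l-\lambda_i,\qquad y_{jk}=\frac{f'(\theta_k)-f'(\theta_j)}r .$$
Then $w_{ij}\ge1$ and $w_{ii}\le2$. Identity (1) becomes
$$w_{ik}+w_{lj}=w_{ij}+w_{lk}+x_{il}\,y_{jk}.\tag{3}$$

**Lemma 5.1.** If $i'\le i<j\le j'$, then $w_{ij}\le4w_{i'j'}$ and $w_{ji}\le4w_{j'i'}$.

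*Proof.* By (3), $w_{ij'}+w_{jj}\ge w_{ij}+w_{jj'}$, so $w_{ij}\le w_{ij'}+1\le2w_{ij'}$. Likewise $w_{i'j'}+w_{ii}\ge w_{i'i}+w_{ij'}$, so $w_{ij'}\le2w_{i'j'}$. Transposing $w$ exchanges the roles of $x$ and $y$ in (3), so the second claim follows in the same way. ∎

Now define
$$R_{il}=w_{il}+w_{li},\qquad G_{il}=\max_j\max\Big\{\frac{w_{ij}}{w_{lj}},\frac{w_{lj}}{w_{ij}}\Big\},\qquad\delta_{ij}=w_{ij}^{-1/2},\qquad\gamma_{il}=G_{il}^{-1/2}.$$
Informally, $R_{il}^{-1/2}$ is how far $u_i$ can turn towards $u_l$ inside the ball, and $\gamma_{il}$ is how far it can turn without changing the divergence by more than a constant factor. The matrix $\gamma$ is symmetric, and the definition of $G$ gives
$$\gamma_{jl}\gamma_{li}\le\gamma_{ji},\qquad\gamma_{il}\delta_{lj}\le\delta_{ij},\qquad\gamma_{ij}\lesssim\min\{\delta_{ij},\delta_{ji}\}.\tag{4}$$

Let $\Lambda_{il}=1+G_{il}/R_{il}$. Our search will visit $O(\sqrt{\Lambda_{il}})$ cells for the pair $i<l$. We therefore define the *covering number*
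$$\Phi=\sup\prod_{i<l}\sqrt{\Lambda_{il}},$$
where the supremum is over all queries and all their candidates. To bound it, let
$$T_l^+=\max_{j>l}\frac{y_{lj}}{w_{lj}},\qquad T_i^-=\max_{j<i}\frac{y_{ji}}{w_{ij}},\qquad T_d^+=T_1^-=0 .$$

**Lemma 5.2.** For $i<l$ we have $\Lambda_{il}\le2+x_{il}(T_l^++T_i^-)/R_{il}$.

*Proof.* By (3), for every $j$,
$$w_{ij}=w_{il}+w_{lj}-w_{ll}+x_{il}y_{lj},\qquad w_{lj}=w_{li}+w_{ij}-w_{ii}+x_{il}y_{ji}.$$
Divide the first equation by $w_{lj}$ and note that $y_{lj}\le0$ for $j\le l$. This gives $w_{ij}/w_{lj}\le R_{il}+x_{il}T_l^+$. The second equation gives $w_{lj}/w_{ij}\le R_{il}+x_{il}T_i^-$. ∎

**Lemma 5.3.** $\Phi\lesssim K^{(d-1)(d-2)/4}$.

*Proof.* Lemma 4.2 gives $x_{il}y_{lj}\lesssim Kw_{il}w_{lj}$ and $x_{il}y_{ji}\lesssim Kw_{li}w_{ij}$. So $\Lambda_{il}\lesssim K$ for every pair, by Lemma 5.2.

Next we find $d-1$ pairs with $\Lambda_{il}\le3$. One is $(1,d)$, because $T_d^+=T_1^-=0$. For $1<l<d$, we have $T_l^+\le y_{ld}$ and $T_l^-\le y_{1l}$. Also $R_{il}\ge x_{il}y_{il}$ for every pair, by (3).

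- If $y_{ld}\le y_{1l}$, then $x_{1l}T_l^+\le R_{1l}$, and so $\Lambda_{1l}\le3$.
- Otherwise $x_{ld}T_l^-\le R_{ld}$, and so $\Lambda_{ld}\le3$.

This leaves $\binom d2-(d-1)=\binom{d-1}2$ pairs, each contributing $O(\sqrt K)$. ∎

### 5.2 Coordinates for flags

**Lemma 5.4.** There are $c_d>0$ and a finite set of orthogonal matrices, called *charts*, with the following property. For any orthogonal $U$ and $V$, some chart $F$ makes all leading principal minors of $FU$ and $FV$ at least $c_d$ in absolute value.

*Proof.* Each such minor of $FU$ is an analytic function of $F$. It does not vanish identically on either component of the orthogonal group, as $F=\operatorname{diag}(\pm1,1,\dots,1)U^{\top}$ shows. So for fixed $(U,V)$, a generic $F$ makes all the minors nonzero. The same $F$ bounds them away from zero in a neighborhood of $(U,V)$. Now use compactness. ∎

Call $F$ *good* for $X$ if the minors of $FU$ satisfy this bound. Gaussian elimination then gives $FU=L_XB_X$, with $L_X$ unit lower triangular and $B_X$ upper triangular. Both factors and their inverses have entries $O(1)$. If $F$ is good for both $X$ and $Y$, let
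$$N(X)=L_Y^{-1}L_X,\qquad\Delta(X)=\max_{i<j}\max\Big\{\frac{|N(X)_{ji}|}{\delta_{ij}},\frac{|(N(X)^{-1})_{ji}|}{\delta_{ji}}\Big\}.$$

**Lemma 5.5.** For a candidate $X$, the quantities $1+D_\phi(X,Y)/r$ and $1+\Delta(X)^2$ are within a constant factor of each other.

*Proof.* By Lemma 4.1, $d+D_\phi(X,Y)/r=\sum_{i,j}\langle u_i,v_j\rangle^2w_{ij}$. The diagonal terms total at most $2d$.

We have $V^\top U=B_Y^{-1}N(X)B_X$, and the outer factors are upper triangular. So for $i<j$, the entry $(V^\top U)_{ji}=\langle u_i,v_j\rangle$ is a combination, with coefficients $O(1)$, of the entries $N(X)_{j'i'}$ with $j'\ge j$ and $i'\le i$. The same holds with $V^\top U$ and $N(X)$ exchanged. By Lemma 5.1, $\max_{i<j}|\langle u_i,v_j\rangle|/\delta_{ij}$ and $\max_{i<j}|N(X)_{ji}|/\delta_{ij}$ agree up to a constant factor.

The terms $\langle u_j,v_i\rangle^2w_{ji}$ with $i<j$ are treated in the same way, using $U^\top V=B_X^{-1}N(X)^{-1}B_Y$. ∎

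## 6 Computing a rough approximation

We now cover a ball by a few precomputed sets that stay within a constant multiple of its radius.

**Preprocessing.** Partition $P$ into $O(1)$ classes according to the set of charts that are good for each point. For each class and each of its good charts, build a multi-level tree. At each level, a set $Z$ is stored in a balanced search tree ordered by some key. The points below each node form a *canonical set*, which is stored at the next level.

- The first $d$ levels use the keys $\lambda_1,\dots,\lambda_d$.
- There is one further level for each position $(j,i)$ with $j>i$, in order of nondecreasing $j-i$. For a set $Z$ at this level, fix a point $X_0\in Z$ and give $X\in Z$ the key $(L_{X_0}^{-1}L_X)_{ji}$.

There are $m-1$ levels, so the total size is $O(n\log^{m-1}n)$ and the construction takes $\tilde O(n)$ time.

**Lemma 6.1.** Suppose $K<\infty$. Given $(Y,r)$, in time $\tilde O(\Phi\log^d(2K))$ we can select that many disjoint canonical sets of the last level, such that

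1. every $X\in P$ with $D_\phi(X,Y)\le r$ lies in a selected set, and
2. every $X$ in a selected set has $D_\phi(X,Y)\le C_dr$.

*Proof.* By Lemma 5.4, each class has a good chart that is also good for $Y$. We search the corresponding tree.

*Eigenvalue levels.* The values $\lambda$ with $D_f(\lambda,\theta_i)\le r$ form an interval. For $\lambda,\lambda'$ in this interval and any $j$, inequality (2) gives
$$r+D_f(\lambda,\theta_j)\lesssim K\big(r+D_f(\lambda',\theta_j)\big).$$
Also, $D_f(\cdot,\theta_j)$ is monotone on each side of $\theta_j$. So we can cut the interval into $O(\log2K)$ pieces, on each of which all $d$ functions $r+D_f(\cdot,\theta_j)$ vary by at most a factor of 2. Each piece is found by a tree search and yields $O(\log n)$ canonical sets.

After $d$ levels we have $\tilde O(\log^d(2K))$ sets that partition the candidates. Within each set, every weight $w_{ij}$ varies by at most a factor of 2. Fix one such set and compute $\delta,\gamma,\Lambda$ from one of its points. Lemma 5.5 holds with these values for all points of the set.

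*Flag levels.* We maintain two invariants. For each selected set $Z$, each position $(j,i)$ already processed, and all $X,X'\in Z$:

- (a) $|(L_X^{-1}L_{X'})_{ji}|\lesssim\gamma_{ji}$;
- (b) $|N(X)_{ji}|\lesssim\delta_{ij}$ and $|(N(X)^{-1})_{ji}|\lesssim\delta_{ji}$.

Both pass to subsets. The constants grow from level to level, but there are only $O(1)$ levels.

Let $(j,i)$ be the next position, and let $Z$ be a selected set with fixed point $X_0$. For $X\in Z$, put $E=L_{X_0}^{-1}L_X$ and $N_0=N(X_0)$. Then $N(X)=N_0E$, and the key of $X$ is $E_{ji}$. For $i<l<j$, the positions $(j,l)$ and $(l,i)$ have already been processed. So the invariants and (4) give
$$
\begin{aligned}
N(X)_{ji}&=(N_0)_{ji}+E_{ji}+\textstyle\sum_{i<l<j}(N_0)_{jl}E_{li}&&=(N_0)_{ji}+E_{ji}+O(\delta_{ij}),\\
(E^{-1})_{ji}&=-E_{ji}-\textstyle\sum_{i<l<j}(E^{-1})_{jl}E_{li}&&=-E_{ji}+O(\gamma_{ji}),\\
(N(X)^{-1})_{ji}&=(N_0^{-1})_{ji}+(E^{-1})_{ji}+\textstyle\sum_{i<l<j}(E^{-1})_{jl}(N_0^{-1})_{li}&&=(N_0^{-1})_{ji}-E_{ji}+O(\delta_{ji}).
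\end{aligned}
$$
If $D_\phi(X,Y)\le r$, then $\Delta(X)=O(1)$ by Lemma 5.5. So, for a suitable constant $C$, the key of $X$ lies in the interval
$$\mathcal J=\big\{s:\ |s+(N_0)_{ji}|\le C\delta_{ij},\ \ |s-(N_0^{-1})_{ji}|\le C\delta_{ji}\big\}.$$
Conversely, every point of $Z$ with key in $\mathcal J$ satisfies (b) at $(j,i)$.

The interval $\mathcal J$ has length $O(R_{ij}^{-1/2})$. Cut it into $O(\sqrt{\Lambda_{ij}})$ pieces of length at most $\gamma_{ji}$, and select the $O(\log n)$ canonical sets of each piece. If $X$ and $X'$ lie in the same piece, with matrices $E$ and $E'$, then
$$(L_X^{-1}L_{X'})_{ji}=(E^{-1}E')_{ji}=E'_{ji}-E_{ji}+O(\gamma_{ji})=O(\gamma_{ji}).$$
This establishes (a) at $(j,i)$.

No point within distance $r$ is ever discarded. After the last level, (b) says that $\Delta(X)=O(1)$, so Lemma 5.5 gives $D_\phi(X,Y)\lesssim r$. The flag levels multiply the number of sets by $\tilde O(\Phi)$. ∎

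## 7 Computing a $1+\varepsilon$ approximation

Fix $0<\varepsilon<1$. Since the divergence is affine in the lifted point, the rough cover can be refined without any smoothness assumption on $f$.

**Lemma 7.1.** A finite set $Z\subset\mathbb R^m$ can be partitioned, in time $\tilde O(|Z|)$, into $O(\varepsilon^{-m})$ groups with the following property. If an affine function takes values in $[0,C_dr]$ on $Z$, then it varies by at most $\varepsilon r/2$ on each group.

*Proof.* Pick $p_0\in Z$. Let $p_s$ be the point of $Z$ farthest from the affine hull of $p_0,\dots,p_{s-1}$, and stop when the hull contains $Z$. Write $p\in Z$ as $p_0+\sum_s\beta_s(p_s-p_0)$. Projecting onto the $s$-th Gram–Schmidt direction gives $|\beta_s|\le1+\sum_{s'>s}|\beta_{s'}|$, so $|\beta_s|\le2^m$. Group the points by a grid of side $\varepsilon/(2mC_d)$ in the coordinates $\beta_s$. The function has slope at most $C_dr$ in each of these coordinates. ∎

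We partition every last-level canonical set in this way. A query tests one point in each group of each selected set, and lists the group if that point is within distance $(1+\varepsilon/2)r$. This answers $(1+\varepsilon)$-approximate reporting queries with overhead
$$\tilde O\big(\varepsilon^{-m}\,\Phi\log^d(2K)\big).\tag{5}$$
The first point of the list, if there is one, is found within the same time. That is enough to find nearest neighbors, with no dependence on the spread of $P$.

**Lemma 7.2.** Suppose each subset of $P$ can be preprocessed so that a $(1+\varepsilon)$-approximate reporting query finds its first point, or that its list is empty, in time $Q$. Then $O(\log n)$ such structures answer $(1+\varepsilon)^2$-ANN queries in time $O(Q\log^2n)$. The bounds hold for all queries with high probability over the preprocessing.

*Proof.* Let $P_0=P$, and form $P_{s+1}$ by keeping each point of $P_s$ with probability $1/2$, until no point remains. The sets $\{X\in P:D_\phi(X,Y)<r\}$ are cut out by halfspaces in $\mathbb R^m$, so there are $O(n^m)$ of them. By a union bound, with high probability there are $O(\log n)$ samples, and for all $Y$ and $s$, only $O(\log n)$ points of $P_s$ are closer to $Y$ than every point of $P_{s+1}$.

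Keep a current answer, initially arbitrary, at distance $r$, and stop if $r=0$. Process the samples from smallest to largest. On $P_s$, query with radius $r/(1+\varepsilon)^2$. If a point is found, make it the current answer and repeat. Otherwise move to $P_{s-1}$.

When we leave a sample, all its points are farther than $r/(1+\varepsilon)^2$. For $P_0$ this proves correctness. Each success divides $r$ by at least $1+\varepsilon$. So after two successes on $P_s$, the current answer is closer than every point of $P_{s+1}$, and only $O(\log n)$ more successes are possible. ∎

**Theorem 7.3.** Let $d\ge3$, and let $f$ have asymmetry $K$. With $\tilde O(n)$ space and preprocessing time, we can answer $(1+\varepsilon)$-approximate reporting queries with overhead
$$\tilde O\big(\varepsilon^{-m}K^{(d-1)(d-2)/4}\big),$$
and $(1+\varepsilon)$-ANN queries within the same time bound.

*Proof.* If $K>n^2$, scanning $P$ meets the bound. Otherwise $\log K=O(\log n)$, and we combine (5) with Lemmas 5.3 and 7.2, replacing $\varepsilon$ by $\varepsilon/3$. ∎

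For $d=2$ the bound (5) still contains $\log K$. A direct argument removes it.

**Theorem 7.4.** For $d=2$ and every $f$, there is a structure of size $O(n\log^3n)$ that answers $(1+\varepsilon)$-approximate reporting queries with overhead $O(\varepsilon^{-2}\log^4n)$. ANN queries take $\tilde O(n)$ space and $\tilde O(\varepsilon^{-2})$ time.

*Proof.* Let $z_X=\sqrt{\lambda_2-\lambda_1}\,u_2\in\mathbb R^2$, with the sign of $u_2$ chosen so that its angle lies in $[0,\pi)$. Lemma 4.1 and (1) give
$$D_\phi(X,Y)=D_f(\lambda_1,\theta_1)+D_f(\lambda_2,\theta_2)+\big(f'(\theta_2)-f'(\theta_1)\big)\langle z_X,v_1\rangle^2 .$$
Build a range tree on $\lambda_1$, $\lambda_2$ and the angle of $u_2$. Store the points $z_X$ of each canonical set for halfplane reporting, which takes linear space and $O(\log n+t)$ query time [11].

For $i=1,2$, cut $\{\lambda:D_f(\lambda,\theta_i)\le r\}$ into $O(1/\varepsilon)$ intervals, on each of which $D_f(\lambda,\theta_i)$ lies in some range $[b_i,b_i+\varepsilon r/2]$. Cut the angles where $\langle u_2,v_1\rangle$ changes sign. This gives $O(\varepsilon^{-2}\log^3n)$ canonical sets.

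In each set, list the points whose third term is at most $r-b_1-b_2$. Since the sign of $\langle z_X,v_1\rangle$ is fixed, this is a halfplane query. The first point of a halfplane is found in $O(\log n)$ time on the convex hull, so Lemma 7.2 applies. ∎

## 8 Sharp bounds for LogDet and von Neumann

For the divergences of Table 1, the factors $\Lambda_{il}$ share a common budget. To show this, we first bound them using the data eigenvalues alone. Fix $r$. Let $\ell(a)$ be the length of the interval $\{f'(\theta):\theta\in I,\ D_f(a,\theta)\le r\}$, and let
$$J(a,b)=f(a)+f(b)-2f\Big(\frac{a+b}2\Big),\qquad h(a,b)=\frac{|a-b|\,\ell(a)}{r+J(a,b)} .$$

**Lemma 8.1.** For $i<l$ we have $x_{il}T_l^+/R_{il}\lesssim h(\lambda_l,\lambda_i)$ and $x_{il}T_i^-/R_{il}\lesssim h(\lambda_i,\lambda_l)$.

*Proof.* As a function of $f'(\theta)$, the quantity $D_f(\lambda_l,\theta)$ is convex. It vanishes at $f'(\lambda_l)$ and is at most $r$ at $f'(\theta_l)$. Hence $|f'(\theta_j)-f'(\theta_l)|\le\ell(\lambda_l)w_{lj}$ for every $j$, and so $T_l^\pm\le\ell(\lambda_l)/r$ for every $l$.

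Next, $D_f(a,\theta)+D_f(b,\theta)=J(a,b)+2D_f(\frac{a+b}2,\theta)\ge J(a,b)$. Taking $\theta=\theta_l$ gives $2R_{il}\ge w_{il}+w_{ll}\ge1+J(\lambda_i,\lambda_l)/r$. ∎

**Lemma 8.2.** For each divergence of Table 1 and each $r>0$, there is a monotone function $g:I\to[1,K_*]$ such that $h(a,b)\lesssim\max\{1,g(a)/g(b)\}$ for all $a,b\in I$.

The proof is a calculation, which we give in Appendix A.

**Theorem 8.3.** For $d\ge3$ and the divergences of Table 1, the time bound in Theorem 7.3 improves to $\tilde O(\varepsilon^{-m}K_*^{\rho_d})$, where $\rho_d=\frac12\lfloor(d-1)^2/4\rfloor$.

*Proof.* Suppose $g$ is nonincreasing, and write $g_i=g(\lambda_i)$. By Lemmas 5.2, 8.1 and 8.2, $\Lambda_{il}\lesssim g_i/g_l$ for $i<l$. Moreover $\Lambda_{1l}\lesssim1$, because $T_1^-=0$. Hence
$$\prod_{i<l}\Lambda_{il}\lesssim\prod_{2\le i<l\le d}\frac{g_i}{g_l}=\prod_{s=2}^{d-1}\Big(\frac{g_s}{g_{s+1}}\Big)^{(s-1)(d-s)}\le\Big(\frac{g_2}{g_d}\Big)^{\lfloor(d-1)^2/4\rfloor}\le K_*^{2\rho_d}.$$
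If $g$ is nondecreasing, use $T_d^+=0$ in the same way. So $\Phi\lesssim K_*^{\rho_d}$. Now apply (5) and Lemma 7.2, noting that $K\lesssim K_*$. If $K_*>n^2$, scan $P$ instead. ∎

## 9 Lower bounds

Fix $\alpha\ne\beta$ in $I$, and let $K_0=D_f(\alpha,\beta)/D_f(\beta,\alpha)$. Let $d_1,d_2\ge1$ satisfy $d_1+d_2=d-1$; this is where we need $d\ge3$. For a subspace $W$ of dimension $d_1$ and a nonzero vector $v$, let $\Pi_W$ and $\Pi_v$ be the orthogonal projections, and define
$$X_W=\alpha\Pi_W+\beta(\mathrm{Id}-\Pi_W),\qquad Y_v=\beta\Pi_v+\alpha(\mathrm{Id}-\Pi_v).$$

**Lemma 9.1.** With $\xi=|\Pi_Wv|^2/|v|^2$, we have $D_\phi(X_W,Y_v)=\big(d_2+(K_0+1)\xi\big)D_f(\beta,\alpha)$.

*Proof.* In Lemma 4.1, the eigenvalue pair $(\alpha,\beta)$ has total weight $\operatorname{tr}(\Pi_W\Pi_v)=\xi$. The pair $(\beta,\alpha)$ has weight $\operatorname{tr}((\mathrm{Id}-\Pi_W)(\mathrm{Id}-\Pi_v))=d_2+\xi$. The other pairs contribute zero. ∎

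In the pointer machine model, a data structure is a graph of cells with constant out-degree, and a query must reach a cell storing each point it lists. We use the following theorem of Chazelle and Rosenberg [12], as stated in [5, Theorem 2.1].

> Suppose a structure has overhead $Q$, and there are distinct answer sets $A_1,A_2,\dots$, each of size at least $Q$, such that any $k\ge2$ of them share at most one point. Then the structure uses $\Omega(\sum_i|A_i|/k)$ space.

**Theorem 9.2.** Let $d\ge3$ and $c,\sigma\ge1$, and let $f$ be arbitrary. Consider pointer machine structures for $c$-approximate reporting that use space at most $\sigma n$.

1. If $K<\infty$, there is a set of $n\le(2K)^{O(d^2)}$ matrices on which the overhead is $\Omega\big((K/(c\sigma^2))^{\rho_d}\big)$.
2. If $K=\infty$, there are sets of arbitrarily large size $n$ on which the overhead is $\Omega\big((n/\sigma)^{1-1/(d-1)}\big)$.

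*Proof.* Write $[k]=\{1,\dots,k\}$. Let $n_1\ge2$ be an integer, and let $n_2=\lceil C\sigma\rceil$ for a large constant $C$. Define

- *points* $(A,z)$, with $A\in[n_1]^{d_1\times d_2}$ and $z\in[2d_2n_1n_2]^{d_1}$, and
- *queries* $(s,e)$, with $s\in[n_2]^{d_2}$ and $e\in[d_2n_1n_2]^{d_1}$.

Call a point and a query *incident* if $z=As+e$. There are $n=n_1^{d_1d_2}(2d_2n_1n_2)^{d_1}$ points. Each query is incident to exactly $n_1^{d_1d_2}$ of them, and distinct queries have distinct sets of incident points. The total number of incidences is $nn_2^{d_2}/2^{d_1}$.

If distinct points $(A,z)$ and $(A',z')$ are both incident to $(s,e)$, then $A\ne A'$ and $(A-A')s=z-z'$. This equation has at most $n_2^{d_2-1}$ solutions $s$, and $s$ determines $e$. So any $n_2^{d_2-1}+1$ queries share at most one point.

Map the point $(A,z)$ to $X_W$ and the query $(s,e)$ to $Y_v$, where
$$W=\text{row space of }\Big[\ \mathrm{Id}_{d_1}\ \Big|\ \frac A{n_1}\ \Big|\ -\frac z{n_1n_2}\ \Big],\qquad v=\Big(\frac e{n_1n_2},\ \frac s{n_2},\ 1\Big).$$
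Distinct points give distinct subspaces. The rows and $v$ have norm $O(1)$, and the product of the matrix with $v$ is $(e+As-z)/(n_1n_2)$. So $\xi=0$ for incident pairs, and $\xi\gtrsim(n_1n_2)^{-2}$ for all other pairs.

Set $r=d_2D_f(\beta,\alpha)$. By Lemma 9.1 there is a constant $c'>0$ such that, whenever
$$n_1n_2\le c'\sqrt{K_0/c},\tag{6}$$
incident pairs are at distance $r$ and all other pairs are at distance greater than $cr$. A query must then list exactly its incident points. If $Q\le n_1^{d_1d_2}$, the theorem above forces space $\Omega(nn_2)$, which exceeds $\sigma n$ when $C$ is large. Hence $Q>n_1^{d_1d_2}$.

For part 1, choose $\alpha,\beta$ with $K_0\ge K/2$, and choose $d_1,d_2$ with $d_1d_2=2\rho_d$. Take the largest $n_1$ allowed by (6). If no $n_1\ge2$ is allowed, the claimed bound is $O(1)$ and there is nothing to prove.

For part 2, every $n_1$ satisfies (6) for some $\alpha,\beta$. Take $d_1=1$. Then $n=2d_2n_2n_1^{d-1}$ and $Q>n_1^{d-2}$. ∎

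In part 1 we have $\log n=O(\log2K)$. So no structure with $\tilde O(n)$ space has overhead $\tilde O(K^{\rho_d-\eta})$, for any $\eta>0$. The exponents in Theorem 8.3, and in Theorem 7.3 for $d=3$, are therefore optimal for reporting. Combining part 2 with Theorem 7.3 and Corollary 4.3 gives a dichotomy.

**Corollary 9.3.** Fix $d\ge3$, $c>1$ and $f$. On a pointer machine, $c$-approximate reporting under $D_\phi$ admits $\tilde O(n)$ space and polylogarithmic overhead if and only if $D_f$ satisfies a relaxed triangle inequality.

The same construction applies to a single nearest neighbor. *Hopcroft's problem* asks whether any of $n$ points in the plane lies on any of $n$ lines. The best algorithm we know of takes $O(n^{4/3})$ time [10].

**Corollary 9.4.** Let $d\ge3$. Hopcroft's problem with integer homogeneous coordinates of magnitude at most $B$ reduces to $n$ $c$-ANN queries on $n$ matrices, provided $K_0\ge9c(d-2)B^4$.

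*Proof.* Take $d_1=1$. Let $W$ be spanned by the coordinate vector of a point and let $v$ be the coordinate vector of a line, both padded with zeros. Then $\xi=0$ for an incident pair, and $\xi\ge1/(9B^4)$ otherwise. By Lemma 9.1, if a line contains an input point, then every $c$-ANN of that line is such a point. ∎

For LogDet it suffices to take $\kappa=(cB)^{O(1)}$, so the matrices have rational entries of $O(\log(cB))$ bits. Thus a LogDet ANN structure for $3\times3$ matrices with near-linear preprocessing and polylogarithmic query time, independent of $\kappa$, would solve these instances in near-linear time.

## 10 Further work

For $d\ge4$ and general $f$, a gap remains between the exponents $\rho_d$ and $(d-1)(d-2)/4$. The optimal exponent may depend on more than the asymmetry. We have also not determined the exponent for a single nearest neighbor, which may be smaller than the one for reporting. It would be interesting to find the full trade-off between space and query time, and to treat complex Hermitian matrices.

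## A Proof of Lemma 8.2

**LogDet.** With $s=a/\theta$, we have $D_f(a,\theta)=s-1-\log s$ and $f'(\theta)=-s/a$. Hence $\ell(a)\lesssim(r+\sqrt r)/a$. With $z=|a-b|/(a+b)\le1$, we have $J(a,b)=-\log(1-z^2)\ge z^2$. So
$$h(a,b)\lesssim\frac{a+b}a\cdot\frac{z(r+\sqrt r)}{r+z^2}\lesssim1+\frac ba .$$
Take $g(a)=\kappa/a$.

For the other two divergences we use the inequality
$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2,\tag{7}$$
which is equivalent to $\log\sqrt{b/a}\le\sqrt{b/a}-1$.

**von Neumann.** Scaling $I$ and $r$ together leaves $h$ unchanged, so assume $r=1$. With $s=\log(\theta/a)$, we have $D_f(a,\theta)=a(e^s-1-s)$. Hence $\ell(a)\lesssim a^{-1}+a^{-1/2}$, and also $\ell(a)\le\log\kappa$.

Let $z=|\sqrt a-\sqrt b|$. Since $J(a,b)$ is the sum of the divergences from $a$ and $b$ to their midpoint, (7) gives $J(a,b)\ge z^2/2$. Also $|a-b|\le z^2+2z\sqrt a$. Take $g(a)=\max\{1,\min\{1/a,K_*\}\}$. Note that $\ell(a)\lesssim g(a)$ for $a<1$.

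- If $a\ge1$, then $\ell(a)\lesssim a^{-1/2}$, so $h\lesssim(z^2+z)/(1+z^2)\lesssim1$.
- If $a<1\le b$, then $|a-b|\lesssim1+z^2$, so $h\lesssim g(a)=g(a)/g(b)$.
- If $a,b<1$, then $|a-b|\le\max\{a,b\}\le\max\{1/g(a),1/g(b)\}$, so $h\lesssim\max\{1,g(a)/g(b)\}$.

**Exponential.** Translating $I$ and rescaling $r$ accordingly leaves $h$ unchanged, so assume $r=1$. Here $J(a,b)=z^2$, where $z=|e^{a/2}-e^{b/2}|$. With $\eta=e^\theta$, we have $D_f(a,\theta)=\eta\log(\eta/e^a)-\eta+e^a$.

For $a\ge0$, (7) gives $\ell(a)\lesssim e^{a/2}$. For $a<0$, the condition $D_f(a,\theta)\le1$ implies $\eta(\log\eta+|a|-1)\le1$, so $\ell(a)\lesssim1/(1+|a|)$. Let $\nu(a)=\min\{K_*,1+\max\{-a,0\}\}$ and take $g=K_*/\nu$. We must show $h(a,b)\lesssim\max\{1,\nu(b)/\nu(a)\}$.

- If $b\le a<0$, then $|a-b|\le\nu(b)$ and $\ell(a)\lesssim1/\nu(a)$.
- If $a<0$ and $b>a$, then $|a-b|\le|a|+2z$, so $h\lesssim1$.
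- If $a\ge0$ and $b\ge a-1$, then $z\gtrsim|a-b|e^{a/2}$, so $h\lesssim z/(1+z^2)\le1$.
- If $a\ge0$ and $b<a-1$, then $z^2\gtrsim e^a$, so $h\lesssim(a-b)e^{-a/2}\lesssim\nu(b)$, while $\nu(a)=1$. ∎

## References

1. A. Abdelkader, S. Arya, G. D. da Fonseca, D. M. Mount. Approximate nearest neighbor searching with non-Euclidean and weighted distances. SODA 2019. arXiv:2306.15621.
2. A. Abdullah, J. Moeller, S. Venkatasubramanian. Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality. SoCG 2012. arXiv:1108.0835.
3. A. Abdullah, S. Venkatasubramanian. A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. STOC 2015. arXiv:1404.1191.
4. M. R. Ackermann, J. Blömer. Coresets and approximate clustering for Bregman divergences. SODA 2009.
5. P. Afshani, P. Cheng. An optimal lower bound for simplex range reporting. SOSA 2023. arXiv:2210.14736.
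6. G. Barequet, S. Har-Peled. Efficiently approximating the minimum-volume bounding box of a point set in three dimensions. *J. Algorithms* 38, 2001.
7. J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM* 23, 1980.
8. J.-D. Boissonnat, F. Nielsen, R. Nock. Bregman Voronoi diagrams. *Discrete Comput. Geom.* 44, 2010.
9. L. Cayton. Fast nearest neighbor retrieval for Bregman divergences. ICML 2008.
10. T. M. Chan, D. W. Zheng. Hopcroft's problem, log* shaving, 2D fractional cascading, and decision trees. SODA 2022.
11. B. Chazelle, L. J. Guibas, D. T. Lee. The power of geometric duality. *BIT* 25, 1985.
12. B. Chazelle, B. Rosenberg. Simplex range reporting on a pointer machine. *Comput. Geom.* 5, 1996.
13. A. Cherian, S. Sra, A. Banerjee, N. Papanikolopoulos. Efficient similarity search for covariance matrices via the Jensen-Bregman LogDet divergence. ICCV 2011.
14. K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.* 2, 1987.
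15. I. S. Dhillon, J. A. Tropp. Matrix nearness problems with Bregman divergences. *SIAM J. Matrix Anal. Appl.* 29, 2007.
16. J. Erickson. New lower bounds for halfspace emptiness. FOCS 1996.
17. L. Forzani, D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Anal.* 57, 2004.
18. T. Pham, H. Wagner. Fast Kd-trees for the Kullback–Leibler divergence and other decomposable Bregman divergences. arXiv:2502.13425, 2025.
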